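\documentclass{ifacconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of Data-Driven Decentralized Stabilization for Discrete-Time Large-Scale Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liao, Lu, Wang and Xiang considered networks of unknown discrete-time linear subsystems whose interconnection inputs are measured and obey known linear bounds. They showed that a solution of certain local matrix inequalities, built from noise-free data, yields stabilizing decentralized gains. This paper proves their theorem by evaluating each inequality at a single vector and adding the results. The argument uses no fundamental lemma, congruence transformation or Schur complement. From the same design conditions it gives global exponential stability, without the original assumptions of persistent excitation, controllability and Lipschitz continuity. A spring-mass example satisfies the design conditions with too few samples for the original rank condition.
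\end{abstract}

\end{frontmatter}

\section{Introduction}

Large-scale systems, such as power grids and chains of mechanical units, consist of many coupled subsystems for which accurate models are hard to obtain. It is therefore attractive to let each subsystem compute its own feedback gain from its own measurements. In \cite{Liao}, this is achieved for discrete-time linear subsystems with Lipschitz interconnections and noise-free data. The main result there, Theorem~4, states that solving one linear matrix inequality (LMI) per subsystem, under some linear equality constraints, gives gains that stabilize the whole network. This work aims at a simpler proof of that theorem.

Direct design from data is usually based on the fundamental lemma of \cite{Willems05}, by which a sufficiently exciting input to a controllable system produces a data matrix of full row rank. In \cite{DePersis}, this rank property is used to parameterize closed loops by data and to derive stabilizing LMIs. State-space proofs of the lemma are given in \cite{WaardeFL} and, in a form covering uncontrollable systems, in \cite{Yu}. In \cite{WaardeInf}, it is shown for a single linear system that feasibility of the stabilizing LMI is enough by itself, with no excitation assumption. The same observation is applied here to networks.

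For interconnected systems, adding local dissipation inequalities is a classical method, see \cite{Willems72,Moylan}. In \cite{Siljak}, model-based LMI designs are developed for quadratically bounded nonlinearities. In \cite{Oliveira}, stability tests are read as quadratic forms in the state and its successor, with the dynamics as a constraint, and we borrow this viewpoint. Among more recent data-driven results, \cite{Nakano} treat noisy data and linear interconnections through a dual dissipativity LMI, the matrix S-lemma and a Schur complement, while \cite{Zaker} treat continuous-time infinite networks through a small-gain theorem. These two works concern different design conditions. The only earlier proof of the present theorem that we know is the original one.

That proof obtains a rank condition from the fundamental lemma and derives a closed-loop representation. It then expands a Lyapunov difference as a block matrix, and matches this matrix to the LMI by a congruence and a Schur complement. In this paper, these steps are replaced by one substitution into the LMI as it stands. The Lyapunov function and the summation over subsystems are kept from \cite{Liao}. Section~2 fixes the setting, and Section~3 contains the theorem and its proof. Section~4 works out a spring-mass example, and Section~5 concludes.

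\emph{Notation:} All matrices are real, and $\|\cdot\|$ is the Euclidean norm. The symbol $\col(\cdot)$ stacks its arguments vertically, and $\mathrm{diag}\{\cdot\}$ arranges them block-diagonally. The relations $\prec$ and $\preceq$ are the definite and semidefinite orders on symmetric matrices, in which $\star$ marks blocks determined by symmetry. We write $\mathbb{I}[a,b]$ for the set of integers from $a$ to $b$.

\section{Preliminaries}

\subsection{System Description}

The network consists of the subsystems
\begin{align}\label{sys}
x_i(k+1)=A_ix_i(k)+B_iu_i(k)+\sum_{j=1}^{M}G_{ij}g_{ij}(x_j(k)),
\end{align}
$i\in\mathbb{I}[1,M]$, with states $x_i\in\mathbb{R}^{n_i}$, control inputs $u_i\in\mathbb{R}^{m_i}$, and unknown constant matrices $A_i$, $B_i$, $G_{ij}$. The full state is $x=\col(x_1,\ldots,x_M)$.

\begin{assumption}\label{ass}
There are known matrices $W_{ij}$ such that $\|g_{ij}(r)\|\le\|W_{ij}r\|$ for all $r\in\mathbb{R}^{n_j}$ and $i,j\in\mathbb{I}[1,M]$.
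\end{assumption}

\begin{remark}\label{rem_ass}
In \cite{Liao}, it is assumed that $g_{ij}(0)=0$ and $\|g_{ij}(r)-g_{ij}(s)\|\le\|W_{ij}(r-s)\|$. Taking $s=0$ gives Assumption~\ref{ass}.
\end{remark}

We group the interconnection terms as
\begin{align*}
\mathcal{G}_i&=\begin{bmatrix}G_{i1}&\cdots&G_{iM}\end{bmatrix},\\
\phi_i&=\col(g_{i1}(x_1),\ldots,g_{iM}(x_M))\in\mathbb{R}^{\ell_i},\\
\mathcal{W}_i&=\col(W_{1i},\ldots,W_{Mi}),
\end{align*}
where the blocks of absent links may be omitted. Thus $\phi_i$ lists the signals entering subsystem $i$, and $\mathcal{W}_ix_i$ bounds those leaving it. System \eqref{sys} becomes
\begin{align}\label{sys2}
x_i(k+1)=\begin{bmatrix}B_i&\mathcal{G}_i&A_i\end{bmatrix}\col(u_i(k),\phi_i(k),x_i(k)).
\end{align}

\subsection{Data Matrices}

A noise-free experiment of length $T$ provides
\begin{align*}
U_i&=\begin{bmatrix}u_i(0)&\cdots&u_i(T-1)\end{bmatrix},\\
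\Phi_i&=\begin{bmatrix}\phi_i(0)&\cdots&\phi_i(T-1)\end{bmatrix},\\
X_i&=\begin{bmatrix}x_i(0)&\cdots&x_i(T-1)\end{bmatrix},\\
X_i^+&=\begin{bmatrix}x_i(1)&\cdots&x_i(T)\end{bmatrix}.
\end{align*}
With $Y_i=\col(U_i,\Phi_i,X_i)$, equation \eqref{sys2} gives
\begin{align}\label{data}
X_i^+=\begin{bmatrix}B_i&\mathcal{G}_i&A_i\end{bmatrix}Y_i.
\end{align}
The design involves a matrix $H_i\in\mathbb{R}^{T\times\ell_i}$, called $H_{i,2}$ in \cite{Liao}, such that
\begin{align}\label{H}
Y_iH_i=\col(0,I,0).
\end{align}
Such a matrix is part of the hypotheses, both in the original theorem and below. The next lemma is therefore not used in the stability proof. It only confirms that $H_i$ is always available under the original excitation assumption.

\begin{definition}[\cite{Willems05}]
A sequence $w(0),\ldots,w(T-1)$ is persistently exciting of order $N$ if the matrix with columns $\col(w(k),\ldots,w(k+N-1))$, $k\in\mathbb{I}[0,T-N]$, has full row rank.
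\end{definition}

\begin{lem}\label{lem_H}
If the recorded sequence $\col(u_i,\phi_i)$ is persistently exciting of order $n_i+1$, then \eqref{H} has a solution.
\end{lem}
\begin{pf}
See Appendix~\ref{app} for a direct argument.
\end{pf}

\section{Main Results}

Given $H_i$ and a matrix $Q_i\in\mathbb{R}^{T\times n_i}$ for which $S_i=X_iQ_i$ is symmetric, define
\begin{align*}
L_i(\rho)=\begin{bmatrix}
-\rho S_i&\star&\star&\star\\
0&-I&\star&\star\\
X_i^+Q_i&X_i^+H_i&-S_i&\star\\
\mathcal{W}_iS_i&0&0&-I
\end{bmatrix},\quad\rho\in\mathbb{R}.
\end{align*}
The LMI of \cite{Liao} is exactly $L_i(1)\prec0$.

\begin{thm}\label{main}
Let system \eqref{sys} satisfy Assumption~\ref{ass}, and let the data satisfy \eqref{data}. Suppose that for every $i\in\mathbb{I}[1,M]$ there are $H_i$ satisfying \eqref{H} and $Q_i$, with $S_i=X_iQ_i$ symmetric, such that
\begin{align}\label{design}
L_i(1)\prec0,\qquad\Phi_iQ_i=0.
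\end{align}
Then $S_i\succ0$, and the decentralized feedback
\begin{align}\label{gain}
u_i=K_ix_i,\qquad K_i=U_iQ_iS_i^{-1},
\end{align}
makes the origin of \eqref{sys} globally exponentially stable.
\end{thm}

\begin{pf}
Since $-S_i$ is a diagonal block of $L_i(1)$, we have $S_i\succ0$. Put $V_i(x_i)=x_i^\top S_i^{-1}x_i$ and $V=\sum_iV_i$. By continuity, there is $\rho\in(0,1)$ with $L_i(\rho)\preceq0$ for all $i$.

Consider any step $x\mapsto x^+$ of the closed loop, and let
\begin{align*}
p_i=S_i^{-1}x_i,\qquad q_i=S_i^{-1}x_i^+,\qquad z_i=\mathcal{W}_ix_i.
\end{align*}
By \eqref{H}--\eqref{gain}, we have $Y_i(Q_ip_i+H_i\phi_i)=\col(u_i,\phi_i,x_i)$. Hence \eqref{sys2} and \eqref{data} give
\begin{align}\label{step}
X_i^+(Q_ip_i+H_i\phi_i)=x_i^+.
\end{align}
Evaluating $L_i(\rho)\preceq0$ at the vector $\col(p_i,\phi_i,q_i,z_i)$ yields
\begin{align}
0&\ge-\rho V_i(x_i)-\|\phi_i\|^2-V_i(x_i^+)-\|z_i\|^2\nonumber\\
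&\quad+2q_i^\top X_i^+(Q_ip_i+H_i\phi_i)+2z_i^\top\mathcal{W}_iS_ip_i\nonumber\\
&=V_i(x_i^+)-\rho V_i(x_i)+\|z_i\|^2-\|\phi_i\|^2,\label{local}
\end{align}
because the two cross terms equal $2V_i(x_i^+)$, by \eqref{step}, and $2\|z_i\|^2$. Assumption~\ref{ass} gives
\begin{align}\label{balance}
\sum_i\|\phi_i\|^2\le\sum_{i,j}\|W_{ij}x_j\|^2=\sum_j\|z_j\|^2,
\end{align}
so summing \eqref{local} over $i$ leaves $V(x^+)\le\rho V(x)$. Thus $V(x(k))\le\rho^kV(x(0))$. As $V$ is a positive definite quadratic form, $\|x(k)\|\le c\rho^{k/2}\|x(0)\|$ for a constant $c$ independent of $k$ and $x(0)$.
\end{pf}

\begin{remark}
Theorem~\ref{main} contains Theorem~4 of \cite{Liao}. The conditions \eqref{H}, \eqref{design} and the gains \eqref{gain} are the same, Assumption~\ref{ass} is weaker by Remark~\ref{rem_ass}, and exponential stability implies asymptotic stability. The other original hypotheses, persistent excitation and controllability of $(A_i,[B_i\ \mathcal{G}_i])$, have not been used.
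\end{remark}

\begin{remark}
The proof is shorter for two reasons. First, full row rank of $Y_i$ serves to represent \emph{every} gain by data. The theorem concerns only the gain \eqref{gain}, whose representation \eqref{step} is supplied by the constraints themselves. This removes the fundamental lemma, the one substantial outside result in the original proof.

Second, a Schur complement would maximize the quadratic form over its last two block arguments. The maximizer is $(q_i,z_i)$, which can be read off the trajectory. Inserting it directly, with $x_i^+$ left unexpanded, means that the block matrix of the Lyapunov difference is never formed and the LMI is never transformed. Maximality only explains the choice of vector, and the proof does not rely on it.
\end{remark}

\section{Application to Interconnected Spring-Mass Systems}

The hypotheses of Theorem~\ref{main} imply
\begin{align}\label{short}
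\begin{bmatrix}\Phi_i\\X_i\end{bmatrix}\begin{bmatrix}H_i&Q_i\end{bmatrix}=\mathrm{diag}\{I,S_i\},
\end{align}
and hence $T\ge n_i+\ell_i$. The following example attains this bound. It shows that the theorem covers data for which the original rank condition fails.

Take two unit masses joined by a spring of stiffness $0.1$. The forward Euler model with unit step is
\begin{align*}
s_i^+=s_i+v_i,\qquad v_i^+=v_i+u_i-0.1(s_i-s_j),
\end{align*}
where $\{i,j\}=\{1,2\}$. Here $x_i=\col(s_i,v_i)$, $\phi_i=s_j$ and $\mathcal{W}_i=[1\ \ 0]$. Record $T=3$ steps under the trial feedback $u_i=Kx_i$ with $K=[-0.9\ \ {-2}]$, starting from $x_1(0)=\col(1,-1)$ and $x_2(0)=\col(0,1)$. The matrices $\col(\Phi_i,X_i)$ for $i=1,2$ are
\begin{align*}
\begin{bmatrix}0&1&0.1\\1&0&0\\-1&0&0.1\end{bmatrix},\qquad
\begin{bmatrix}1&0&0\\0&1&0.1\\1&-0.9&-0.1\end{bmatrix}.
\end{align*}
Both are invertible, so \eqref{short} defines $H_i$ and $Q_i$ once we choose
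\begin{align*}
S_i=\frac14\begin{bmatrix}2&-2\\-2&3\end{bmatrix}\succ0.
\end{align*}
Then $\Phi_iQ_i=0$, and $U_i=KX_i$ gives \eqref{H} and $K_i=K$. Moreover,
\begin{align*}
X_i^+Q_i=\frac14\begin{bmatrix}0&1\\0&-1\end{bmatrix},\qquad
X_i^+H_i=\begin{bmatrix}0\\0.1\end{bmatrix}.
\end{align*}
For $\xi=\col(a,\phi,b,z)$ with $a,b\in\mathbb{R}^2$ and $\phi,z\in\mathbb{R}$, expansion gives
\begin{align*}
-\xi^\top L_i(\rho)\xi={}&(\rho-\tfrac12)a^\top S_ia+\bigl(z-\tfrac12(a_1-a_2)\bigr)^2\\
&+\tfrac12\bigl(b_1-b_2-\tfrac12a_2\bigr)^2\\
&+(\phi-0.1b_2)^2+0.24b_2^2.
\end{align*}
Thus $L_i(1)\prec0$ and $L_i(\tfrac12)\preceq0$. The three recorded steps certify that the trial gain is stabilizing, with $V(x(k))\le2^{-k}V(x(0))$. In contrast, the $4\times3$ matrix $Y_i$ cannot have full row rank, and persistent excitation of order $3$ would require $T\ge8$.

\section{Conclusions}

The stabilization theorem of \cite{Liao} follows from the data identity \eqref{step}, one evaluation \eqref{local} of each LMI, and the balance \eqref{balance} between incoming and outgoing signals. Whenever the design conditions are feasible and the interconnections obey Assumption~\ref{ass}, this gives global exponential stability with no separate excitation or controllability hypothesis. As in the original work, the data must be noise-free and the interconnection inputs must be measured during the experiment. Feasibility of the LMIs is assumed, not guaranteed.

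\appendix
\section{Proof of Lemma \ref{lem_H}}\label{app}

The lemma is a special case of Theorem~1 in \cite{Yu}. It needs only the Cayley--Hamilton step used there and in \cite{WaardeFL}, which we reproduce.

Drop the index $i$ and put $w=\col(u,\phi)$. Let $[\eta^\top\ \zeta^\top]$ be in the left kernel of $Y$, so that
\begin{align*}
\eta^\top w(k)+\zeta^\top x(k)=0,\qquad k\in\mathbb{I}[0,T-1].
\end{align*}
Let $\sum_{r=0}^nc_r\lambda^r$, with $c_n=1$, be the characteristic polynomial of $A$. By \eqref{sys2}, $x(k+r)-A^rx(k)$ is a linear function of $w(k),\ldots,w(k+r-1)$ with coefficients independent of $k$. Since $\sum_rc_rA^r=0$, there are fixed vectors $\beta_0,\ldots,\beta_{n-1}$ such that, for all $k\in\mathbb{I}[0,T-n-1]$,
\begin{align*}
0&=\sum_{r=0}^nc_r\bigl(\eta^\top w(k+r)+\zeta^\top x(k+r)\bigr)\\
&=\eta^\top w(k+n)+\sum_{t=0}^{n-1}\beta_t^\top w(k+t).
\end{align*}
Persistent excitation of order $n+1$ forces $\eta=0$. The columns of $\col(0,I,0)$ are therefore orthogonal to the left kernel of $Y$, so they lie in the range of $Y$. This is the solvability of \eqref{H}.

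\begin{thebibliography}{99}

\bibitem[de Oliveira and Skelton(2001)]{Oliveira}
de Oliveira, M.C. and Skelton, R.E. (2001). Stability tests for constrained linear systems. In \emph{Perspectives in Robust Control}, 241--257. Springer.

\bibitem[De Persis and Tesi(2020)]{DePersis}
De Persis, C. and Tesi, P. (2020). Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Transactions on Automatic Control}, 65(3), 909--924.

\bibitem[Liao et~al.(2024)]{Liao}
Liao, J., Lu, S., Wang, T., and Xiang, W. (2024). Data-driven decentralized control design for discrete-time large-scale systems. arXiv:2411.10243.

\bibitem[Moylan and Hill(1978)]{Moylan}
Moylan, P.J. and Hill, D.J. (1978). Stability criteria for large-scale systems. \emph{IEEE Transactions on Automatic Control}, 23(2), 143--149.

\bibitem[Nakano et~al.(2025)]{Nakano}
Nakano, T., Aboudonia, A., Eising, J., Martinelli, A., D\"orfler, F., and Lygeros, J. (2025). Dissipativity-based data-driven decentralized control of interconnected systems. arXiv:2509.14047.

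\bibitem[\v{S}iljak and Stipanovi\'c(2000)]{Siljak}
\v{S}iljak, D.D. and Stipanovi\'c, D.M. (2000). Robust stabilization of nonlinear systems: The LMI approach. \emph{Mathematical Problems in Engineering}, 6(5), 461--493.

\bibitem[van Waarde et~al.(2020a)]{WaardeFL}
van Waarde, H.J., De Persis, C., Camlibel, M.K., and Tesi, P. (2020a). Willems' fundamental lemma for state-space systems and its extension to multiple datasets. \emph{IEEE Control Systems Letters}, 4(3), 602--607.

\bibitem[van Waarde et~al.(2020b)]{WaardeInf}
van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020b). Data informativity: A new perspective on data-driven analysis and control. \emph{IEEE Transactions on Automatic Control}, 65(11), 4753--4768.

\bibitem[Willems(1972)]{Willems72}
Willems, J.C. (1972). Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45, 321--351.

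\bibitem[Willems et~al.(2005)]{Willems05}
Willems, J.C., Rapisarda, P., Markovsky, I., and De Moor, B.L.M. (2005). A note on persistency of excitation. \emph{Systems \& Control Letters}, 54(4), 325--329.

\bibitem[Yu et~al.(2021)]{Yu}
Yu, Y., Talebi, S., van Waarde, H.J., Topcu, U., Mesbahi, M., and A\c{c}\i kme\c{s}e, B. (2021). On controllability and persistency of excitation in data-driven control: Extensions of Willems' fundamental lemma. arXiv:2102.02953.

\bibitem[Zaker et~al.(2026)]{Zaker}
Zaker, M., Mironchenko, A., Nejati, A., and Lavaei, A. (2026). Data-driven stabilizing controller design for linear infinite networks. arXiv:2606.17509.

\end{thebibliography}

\end{document}
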